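\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\title{On Characterizing Reward-Penalty-Selection Games up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a reward-penalty-selection (RPS) game, a coalition is paid for each reward set it contains and charged for each penalty set it meets. We allow non-negative real amounts. All differences of positive even order of such a game are non-negative. The converse is false, but we prove that it holds up to a constant: for every game with these signs, an explicit RPS game has the same Shapley value and approximates the core within a factor of $13$. Likewise, every normalized symmetric set function whose differences of positive even order are non-positive is within a factor of $2$ of a hypergraph cut function. We then ask how many players must be inspected at a time. Among $n$-player games whose minors on at most $k$ players are all RPS games, where $4\le k\le n$, the worst approximation factor lies between $\Omega((n/k)^{1/25})$ and $O(n/k)$. Hence it is bounded if and only if $k=\Omega(n)$.
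\end{abstract}

\section{Introduction}

Suppose that an analyst knows the profit a company would make from each selection of raw materials, but not how this profit comes about. She would like to explain it by end products, which earn money when all of their materials are present, and by packages, which cost money once any of their materials is used. Which inequalities must the figures satisfy for such an explanation to exist, at least approximately? And is it enough that an explanation exists whenever only a few materials are varied?

The explanations she looks for are the \emph{reward-penalty-selection games} (RPS games) of Gr\"af, Heller and Krumke \cite{GHK}, with the materials as players. These games are convex, and their cores are described by flows in a \emph{profit sharing graph}. By \cite[Lemma~2.8]{GHK}, convexity suffices for three players, whereas the convex four-player game $v(S)=\max\{|S|-2,0\}$ is not an RPS game. This example has a negative fourth difference. In an RPS game, every difference of positive even order is non-negative, since rewards and penalties enter it with the same sign. We call games with this property \emph{even-convex}.

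Our main result is that, up to a factor of $13$, there is no other obstruction. The core of an even-convex game lies inside the core of an RPS game, which in turn lies inside the original core enlarged $13$ times about the Shapley value. The factor does not depend on the number $n$ of players. We also show that differences of very high order cannot be ignored. For $4\le k\le n$, the conditions up to order $k$ guarantee a factor of $O(n/k)$. On the other hand, a game can need a factor of $\Omega((n/k)^{1/25})$ although it is exactly an RPS game whenever at most $k$ players are varied.

As polynomials, RPS games appear in the work of Billionnet and Minoux \cite{BM}. Games with penalties only are the negatives of coverage functions, which are characterized exactly by the signs of their differences (cf.\ \cite{CH}). No fixed order suffices for this exact characterization (cf.\ \cite{CH,BGILS}). The symmetric counterparts of RPS games are hypergraph cut functions. For their exact realization, including necessary sign conditions, we refer to Yamaguchi \cite{Yam}; we claim no novelty for the necessity of even-convexity. Approximation by hypergraph cuts was proposed by Devanur et al.\ \cite{DDSSS}. The work closest to ours is by Beideman et al.\ \cite{BCCX}. They show that some symmetric submodular functions need a factor of $\Omega(n^{1/3}/\log^2 n)$, and they obtain constant factors for particular families, such as symmetrized concave linear functions. We obtain the factor $2$ from a condition that every hypergraph cut function satisfies, so that the result is an approximate characterization.

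Section~\ref{sec:even} introduces even-convex games and the two tools that we need. Section~\ref{sec:main} contains the main theorem and its consequences. Section~\ref{sec:local} treats games that are RPS games only locally, and we close with some open questions.

\section{Even-Convex Games}\label{sec:even}

A \emph{game} on $N=\{1,\dots,n\}$ is a function $v\colon 2^N\to\R$ with $v(\emptyset)=0$. In contrast to \cite{GHK}, we do not require rewards and penalties to be integers.

\begin{definition}[RPS Games]
A game $v$ is an \emph{RPS game} if there are real numbers $a_T,b_T\ge0$, indexed by the non-empty sets $T\subseteq N$, with
\[
v(S)=\sum_{A\subseteq S}a_A-\sum_{B:\,B\cap S\ne\emptyset}b_B .
\]
\end{definition}

For disjoint sets $T,Z\subseteq N$, the \emph{difference} of order $|T|$ at $Z$ is
\[
\partial_Tv(Z)\coloneqq\sum_{W\subseteq T}(-1)^{|T\setminus W|}\,v(Z\cup W).
\]
A game is \emph{convex} if its differences of order two are non-negative. We write $V$ for the multilinear extension of $v$, i.e.\ the multilinear polynomial with $V(\one_S)=v(S)$ for all $S$. For $x\in[0,1]^N$, the mixed partial derivative $\partial_TV(x)$ is a convex combination of the numbers $\partial_Tv(Z)$. For disjoint $K,Z\subseteq N$, the game $v_{K,Z}(S)\coloneqq v(Z\cup S)-v(Z)$ on the player set $K$ is a \emph{minor} of $v$. Minors of RPS games are again RPS games.

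\begin{definition}[Even-Convex and Locally RPS Games]
A game $v$ is \emph{$k$-even-convex} if $\partial_Tv(Z)\ge0$ for all disjoint $T,Z$ with $|T|$ even and $2\le|T|\le k$. It is \emph{even-convex} if this holds for every $k$. It is \emph{$k$-locally RPS} if all of its minors with at most $k$ players are RPS games.
\end{definition}

\begin{lemma}\label{lem:necessary}
\begin{enumerate}[(i)]
\item RPS games are even-convex, and $k$-locally RPS games are $k$-even-convex.
\item There is an even-convex game with four players that is not an RPS game.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For an RPS game and $T\neq\emptyset$ we have
\begin{equation}\label{eq:diff}
\partial_Tv(Z)=\sum_{T\subseteq A\subseteq Z\cup T}a_A+(-1)^{|T|}\sum_{T\subseteq B\subseteq N\setminus Z}b_B .
\end{equation}
This proves the first claim. The second follows from $\partial_Tv(Z)=\partial_Tv_{T,Z}(\emptyset)$.

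(ii) Let $V=x_1x_2(1-x_3)(1-x_4)+(x_1+x_2)(x_3+x_4)$. Then
\[
\partial_{12}V=(1-x_3)(1-x_4),\qquad \partial_{34}V=x_1x_2,\qquad \partial_{13}V=1-x_2(1-x_4),
\]
the other three second derivatives are symmetric to the last one, and $\partial_NV=1$. So the game is even-convex. If it were an RPS game, \eqref{eq:diff} would give $a_N\le\partial_{12}v(\{3,4\})=0$ and $b_N\le\partial_{34}v(\emptyset)=0$, but also $a_N+b_N=1$.
\end{proof}

We therefore turn to approximation. The \emph{core} $C(v)$ consists of all $p\in\R^N$ with $p(N)=v(N)$ and $p(S)\ge v(S)$ for every $S$, where $p(S)\coloneqq\sum_{i\in S}p_i$.

\begin{definition}[RPS Factor]
The \emph{RPS factor} $\rho(v)$ of a convex game $v$ is the infimum of all $\alpha\ge1$ for which there are an RPS game $u$ and a vector $z\in\R^N$ with
\begin{equation}\label{eq:factor}
C(v)\subseteq C(u)\subseteq z+\alpha\,C(v).
\end{equation}
\end{definition}

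Let $\phi_v$ be the Shapley value. We define the \emph{slack} and the \emph{width} of a coalition by
\[
e_v(S)\coloneqq\phi_v(S)-v(S),\qquad w_v(S)\coloneqq v(N)-v(S)-v(N\setminus S).
\]
Slacks give upper bounds on $\rho(v)$. Indeed, $C(v)-\phi_v$ is described by $p(N)=0$ and $p(S)\ge-e_v(S)$. Thus $\phi_u=\phi_v$ and $e_v\le e_u\le\alpha e_v$ imply
\begin{equation}\label{eq:centered}
C(v)\subseteq C(u)\subseteq\phi_v+\alpha\,\bigl(C(v)-\phi_v\bigr).
\end{equation}
The condition $\phi_u=\phi_v$ can always be arranged. Singleton rewards and penalties add an arbitrary additive game to $u$, which moves $\phi_u$ freely and leaves $e_u$ unchanged.

Widths give lower bounds. A convex game satisfies $v(S)=\min_{p\in C(v)}p(S)$ (cf.\ \cite{Sha}), so $w_v(S)$ is the length of the range of $p(S)$ on the core. Hence \eqref{eq:factor} implies $w_v\le w_u\le\alpha w_v$. We say that $S$ \emph{cuts} $T$ if $T$ meets both $S$ and $N\setminus S$. The width of an RPS game $u$ is the hypergraph cut function
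\begin{equation}\label{eq:cut}
w_u(S)=\sum_{T:\ S\text{ cuts }T}(a_T+b_T).
\end{equation}

Our first tool expresses slack and width as integrals of one function,
\[
\kappa_S(t,s)\coloneqq\sum_{i\in S}\sum_{j\notin S}\partial_{ij}V\bigl(t\one_S+s\one_{N\setminus S}\bigr),\qquad (t,s)\in[0,1]^2 .
\]
It is non-negative for convex games. Let $\Delta\coloneqq\{(t,s):0\le s\le t\le1\}$.

\begin{lemma}\label{lem:kernel}
Every game satisfies $e_v(S)=\iint_\Delta\kappa_S$ and $w_v(S)=\iint_{[0,1]^2}\kappa_S$.
\end{lemma}
\begin{proof}
Let $F(t,s)\coloneqq V(t\one_S+s\one_{N\setminus S})$, so that $\kappa_S=\partial_t\partial_sF$. Owen's formula \cite{Owe} states that $\phi_v(i)=\int_0^1\partial_iV(t\one)\,dt$. Summing over $i\in S$ gives $\phi_v(S)=\int_0^1(\partial_tF)(t,t)\,dt$, while $v(S)=\int_0^1(\partial_tF)(t,0)\,dt$. Subtracting yields the first identity. The second holds because $w_v(S)=F(1,1)-F(1,0)-F(0,1)+F(0,0)$.
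\end{proof}

Our second tool bounds a second derivative by its values at a smaller and a larger point.

\begin{lemma}\label{lem:sandwich}
Let $v$ be $4$-even-convex and $h\coloneqq\partial_{ij}V$ with $i\ne j$. For points $y\le x\le z$ in $[0,1]^N$ we have
\[
h(x)+h(y+z-x)\le h(y)+h(z),
\]
and in particular $h(x)\le h(y)+h(z)$. Both inequalities also hold for $\kappa_S$ and points $y\le x\le z$ in $[0,1]^2$.
\end{lemma}
\begin{proof}
Put $c\coloneqq x-y\ge0$ and $d\coloneqq z-x\ge0$. The right-hand side minus the left-hand side equals
\[
\int_0^1\!\!\int_0^1c^{\top}\,\nabla^2h(y+\lambda c+\mu d)\,d\;\mathrm{d}\lambda\,\mathrm{d}\mu .
\]
Every entry of $\nabla^2h$ is zero or a fourth mixed derivative of $V$, so the integral is non-negative. The second inequality follows from $h\ge0$. Summing over $i\in S$ and $j\notin S$ gives the claims for $\kappa_S$.
\end{proof}

\section{Approximate Characterization of RPS Games}\label{sec:main}

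In this section we construct an RPS game from an even-convex one. The derivatives of odd order have no known sign, and we remove them by adding two copies of $V$ that are reflections of each other in a point. Reflection in $\frac23\one$ produces the rewards, and reflection in $\frac13\one$ produces the penalties.

\begin{theorem}[Approximation of Even-Convex Games]\label{thm:main}
Let $v$ be even-convex. Let $u$ be the RPS game with
\[
a_T\coloneqq\frac{18}{3^{|T|}}\,\partial_TV\bigl(\tfrac23\one\bigr),\qquad
b_T\coloneqq\frac{18}{3^{|T|}}\,\partial_TV\bigl(\tfrac13\one\bigr)
\]
on the non-empty sets $T$ of even size, with singleton rewards and penalties chosen such that $\phi_u=\phi_v$, and with no further sets. Then $u-v$ is convex and $e_v\le e_u\le13\,e_v$. In particular,
\[
C(v)\subseteq C(u)\subseteq\phi_v+13\,\bigl(C(v)-\phi_v\bigr).
\]
\end{theorem}
\begin{proof}
The numbers $a_T$ and $b_T$ are non-negative by even-convexity. In what follows, a scalar added to a vector is added to every coordinate. Taylor expansion at $\frac23\one$ and at $\frac13\one$ gives
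\begin{align*}
V\bigl(\tfrac{2+x}3\bigr)+V\bigl(\tfrac{2-x}3\bigr)&=2\sum_{|T|\text{ even}}3^{-|T|}\,\partial_TV\bigl(\tfrac23\one\bigr)\prod_{i\in T}x_i,\\
V\bigl(\tfrac{x}3\bigr)+V\bigl(\tfrac{2-x}3\bigr)&=2\sum_{|T|\text{ even}}3^{-|T|}\,\partial_TV\bigl(\tfrac13\one\bigr)\prod_{i\in T}(1-x_i).
\end{align*}
Up to an affine function, the multilinear extension $U$ of $u$ is nine times the sum of these two expressions. With $h\coloneqq\partial_{ij}V$ we obtain
\begin{equation}\label{eq:second}
\partial_{ij}U(x)=h\bigl(\tfrac x3\bigr)+h\bigl(\tfrac{2+x}3\bigr)+2h\bigl(\tfrac{2-x}3\bigr).
\end{equation}
For $x\in[0,1]^N$ we have $\frac x3\le x\le\frac{2+x}3$, so Lemma~\ref{lem:sandwich} yields
\begin{equation}\label{eq:key}
h(x)+h\bigl(\tfrac{2-x}3\bigr)\le h\bigl(\tfrac x3\bigr)+h\bigl(\tfrac{2+x}3\bigr).
\end{equation}
Thus $\partial_{ij}U\ge\partial_{ij}V$ on the cube. This shows that $u-v$ is convex, and Lemma~\ref{lem:kernel} gives $e_u\ge e_v$.

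For the upper bound, fix a coalition $S$ and consider the triangles
\[
\Delta_0\coloneqq\{0\le s\le t\le\tfrac13\},\quad
\Delta_1\coloneqq\{\tfrac23\le s\le t\le1\},\quad
\Delta'\coloneqq\{\tfrac13\le t\le s\le\tfrac23\}.
\]
They are the images of $\Delta$ under $x\mapsto\frac x3$, $x\mapsto\frac{2+x}3$ and $x\mapsto\frac{2-x}3$, and each of these maps has Jacobian $\frac19$. Let $I$ be the integral of $\kappa_S$ over $\Delta_0\cup\Delta_1$, and let $J$ be its integral over $\Delta'$. We evaluate \eqref{eq:second} and \eqref{eq:key} at $t\one_S+s\one_{N\setminus S}$, sum over $i\in S$ and $j\notin S$, and integrate over $\Delta$. By Lemma~\ref{lem:kernel}, this gives
\begin{equation}\label{eq:IJ}
e_u(S)=9I+18J\qquad\text{and}\qquad e_v(S)\le9(I-J).
\end{equation}

The triangle $\Delta'$ lies on the other side of the diagonal than $\Delta$. However, for $(t,s)\in\Delta'$, Lemma~\ref{lem:sandwich} gives
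\[
\kappa_S(t,s)\le\kappa_S\bigl(t,s-\tfrac13\bigr)+\kappa_S\bigl(t+\tfrac13,s\bigr).
\]
The two translates of $\Delta'$ that appear here lie in the squares $[\frac13,\frac23]\times[0,\frac13]$ and $[\frac23,1]\times[\frac13,\frac23]$. These two squares and the triangles $\Delta_0,\Delta_1$ are subsets of $\Delta$ with disjoint interiors. Since $\kappa_S\ge0$, we get $I+J\le e_v(S)$. Together with \eqref{eq:IJ}, this shows
\[
e_u(S)=\tfrac{27}2(I+J)-\tfrac92(I-J)\le\tfrac{27}2e_v(S)-\tfrac12e_v(S)=13\,e_v(S).\qedhere
\]
\end{proof}

The game $u$ may have exponentially many reward and penalty sets. A standard sampling argument, with probabilities based on pairs as in \cite{SY}, reduces their number. Hence the core of every even-convex game is approximated by a profit sharing graph of polynomial size.

\begin{corollary}\label{cor:sparse}
For every even-convex game $v$ there is an RPS game $u$ with $O(n^4)$ reward and penalty sets that satisfies $\phi_u=\phi_v$ and \eqref{eq:centered} with $\alpha=14$.
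\end{corollary}
\begin{proof}
Let $u_0$ be the game from Theorem~\ref{thm:main}. List its reward and penalty sets with at least two players and positive amount as $T_1,T_2,\dots$, with amounts $c_1,c_2,\dots$. We may assume that the list is not empty. The Shapley value splits each amount equally within its set. Hence $T_l$ contributes between $c_l/n$ and $c_l$ to $e_{u_0}(S)$ if $S$ cuts $T_l$, and nothing otherwise.

Let $c_{ij}$ be the total amount of the listed sets containing both $i$ and $j$, and put
\[
\sigma_l\coloneqq n\sum_{\{i,j\}\subseteq T_l,\ i\neq j}\frac{c_l}{c_{ij}},\qquad \sigma\coloneqq\sum_l\sigma_l\le n^3 .
\]
If $S$ separates $i$ from $j$, then $e_{u_0}(S)\ge c_{ij}/n$. So $T_l$ contributes at most $\sigma_le_{u_0}(S)$ to the slack of any coalition $S$.

Draw $r$ indices independently, taking $l$ with probability $\sigma_l/\sigma$, and give each drawn set the amount $c_l\sigma/(r\sigma_l)$. The slack of $S$ in the resulting game has mean $e_{u_0}(S)$, and each draw contributes at most $\sigma e_{u_0}(S)/r$. By the Chernoff bound, the relative error exceeds $\varepsilon\coloneqq1/27$ with probability at most $2\exp(-\varepsilon^2r/(3\sigma))$. For a suitable $r=O(n^4)$, some outcome is therefore accurate for all $2^n$ coalitions. We divide this game by $1-\varepsilon$, adjust the singletons, and note that $13(1+\varepsilon)/(1-\varepsilon)=14$.
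\end{proof}

For symmetric functions only the widths matter, and a single reflection gives a better constant.

\begin{theorem}[Hypergraph Cut Functions]\label{thm:cut}
Let $f\colon2^N\to\R$ satisfy $f(\emptyset)=0$ and $f(S)=f(N\setminus S)$ for all $S$, and suppose that all of its differences of positive even order are non-positive. Let $V$ be the multilinear extension of $-f$. Give every non-empty set $T$ of even size the weight $c_T\coloneqq2^{1-|T|}\partial_TV(\frac12\one)\ge0$. Then
\[
f(S)\le\sum_{T:\ S\text{ cuts }T}c_T\le2f(S)\qquad\text{for all }S\subseteq N.
\]
\end{theorem}
\begin{proof}
The game $v\coloneqq-f$ is even-convex and has $w_v=2f$. Let $u$ be the RPS game with rewards $c_T$ and no penalties. By \eqref{eq:cut}, the sum in the statement is $w_u(S)$. Up to a constant, the extension of $u$ is $V(\frac{1+x}2)+V(\frac{1-x}2)$. By Lemma~\ref{lem:kernel}, $w_u(S)$ is thus the integral of $\kappa_S$ over $[0,\frac12]^2\cup[\frac12,1]^2$, which is at most $w_v(S)$. For $(t,s)\in[0,\frac12]^2$, Lemma~\ref{lem:sandwich} gives
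\[
\kappa_S\bigl(t+\tfrac12,s\bigr)+\kappa_S\bigl(t,s+\tfrac12\bigr)\le\kappa_S(t,s)+\kappa_S\bigl(t+\tfrac12,s+\tfrac12\bigr).
\]
So the other two quarters of the unit square contribute at most $w_u(S)$ in total, and $w_v(S)\le2w_u(S)$.
\end{proof}

\section{Locally RPS Games}\label{sec:local}

We now study what can be concluded from minors with at most $k$ players. For the upper bound, we cut a random order of the players into short blocks and discard all interactions between different blocks.

\begin{theorem}[Local Conditions I]\label{thm:upper}
Let $k$ be even with $4\le k\le n$, and let $v$ be $k$-even-convex. Then there is an RPS game $u$ that satisfies $\phi_u=\phi_v$ and \eqref{eq:centered} with $\alpha=52n/k$.
\end{theorem}
\begin{proof}
For an order $\pi$ of $N$, let $P_i$ be the set of predecessors of $i$. The marginal vector $m^\pi_v$ has the entries $v(P_i\cup\{i\})-v(P_i)$, and its mean over all orders is $\phi_v$. Telescoping twice, we get for every game
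\begin{equation}\label{eq:marginal}
\begin{split}
m_v^\pi(S)-v(S)&=\sum_{i\in S}\bigl(\partial_iv(P_i)-\partial_iv(P_i\cap S)\bigr)\\
&=\sum_{i\in S}\ \sum_{j\in P_i\setminus S}\partial_{ij}v\bigl((P_i\cap S)\cup(P_j\setminus S)\bigr).
\end{split}
\end{equation}

Choose $\pi$ and a residue class modulo $k$ uniformly and independently. Cut the order after every position in this class. This gives consecutive blocks $K_1,K_2,\dots$ of at most $k$ players each. With $Z_l\coloneqq K_1\cup\dots\cup K_{l-1}$, define
\[
\tilde v(S)\coloneqq\sum_lv_{K_l,Z_l}(S\cap K_l),\qquad v'\coloneqq\mathbb{E}\,\tilde v .
\]
Every summand is even-convex, and so is $v'$. Given the blocks, the order within each block is uniform, so the conditional mean of $m^\pi_{\tilde v}$ is $\phi_{\tilde v}$. We apply \eqref{eq:marginal} to $v$ and to $\tilde v$. It follows that $e_v(S)$ is the expectation of the double sum in \eqref{eq:marginal}, and that $e_{v'}(S)$ is the expectation of the same sum restricted to pairs $i,j$ in a common block. In particular, $e_{v'}\le e_v$.

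For the other direction, fix $i\in S$, $j\notin S$ and the order of the remaining $n-2$ players. Let $X(t,s)$ consist of the members of $S$ among the first $t$ of these players and the non-members among the first $s$. Put $H(t,s)\coloneqq\partial_{ij}v(X(t,s))\ge0$. The ways of inserting $j$ before $i$ are equally likely and correspond to the pairs $0\le s\le t\le n-2$, with $j$ in position $s+1$ and $i$ in position $t+2$. The corresponding term of \eqref{eq:marginal} is $H(t,s)$.

Let $r\coloneqq k/2$, and call a pair \emph{near} if $t-s<r$. For a near pair, $i$ and $j$ share a block with probability $1-(t-s+1)/k\ge\frac12$. For any other pair and $0\le d<r$ we have $X(s+d,s)\subseteq X(t,s)\subseteq X(t,t-d)$, so Lemma~\ref{lem:sandwich} gives
\[
H(t,s)\le\frac1r\sum_{d=0}^{r-1}\bigl(H(t,t-d)+H(s+d,s)\bigr).
\]
We sum this over all pairs that are not near. A near pair $(t,s)$ occurs on the right
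\[
\max\{0,t-r+1\}+\max\{0,n-1-s-r\}\le n-1-r
\]
times, where we use $t-r+1\le s$ and $t\le n-2$. So the sum of $H$ over all pairs is at most $(n-1)/r$ times its sum over the near pairs. Altogether, $e_v\le(4n/k)\,e_{v'}$.

Applying Theorem~\ref{thm:main} to $(4n/k)\,v'$ gives an RPS game $u$ with $e_v\le e_u\le(52n/k)\,e_v$. It remains to adjust the singletons.
\end{proof}

The lower bound uses a system of linear equations that looks solvable locally but is far from solvable. The local distributions below are those of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}. The counting of labels follows the integrality gaps for the densest subgraph problem by Bhaskara et al.\ \cite{BCGVZ}. We include proofs of what we need. A \emph{label} is a pair of a variable and a value, so a solution of a single equation in three variables consists of three labels.

\begin{lemma}\label{lem:system}
Let $D\ge1$ and $R\ge2$ be integers, let $q\ge D^5$ be a prime, and put $M\coloneqq(60D)^3R$. There is a system of $DM$ equations over $\F_q$ in $3M$ variables, each prescribing the sum of three distinct variables, with the following properties.
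\begin{enumerate}[(i)]
\item For $1\le j\le R$, any $j$ equations contain more than $5j/3$ variables.
\item For every set $\Lambda$ of labels, at most $2|\Lambda|$ equations have a solution contained in $\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split the variables into three groups of size $M$. For each equation, choose one variable from each group and the right-hand side, all uniformly and independently.

For (i), put $t\coloneqq\lfloor5j/3\rfloor$. An equation lies within a given set of $t$ variables with probability at most $(t/(3M))^3$. So (i) fails for a given $j$ with probability at most
\[
\binom{DM}{j}\binom{3M}{t}\Bigl(\frac t{3M}\Bigr)^{3j}
\le\Bigl(\frac{eDM}{j}\Bigr)^je^{5j/3}\Bigl(\frac jM\Bigr)^{4j/3}
\le\Bigl(\frac{e^{8/3}}{60}\Bigr)^j\le4^{-j}.
\]

For (ii), only sizes $\ell=|\Lambda|$ with $1\le\ell<DM/2$ matter. Put $z\coloneqq\ell/M<D/2$. If $\Lambda$ has $\ell_1,\ell_2,\ell_3$ labels in the three groups, then an equation has a solution in $\Lambda$ with probability at most $\ell_1\ell_2\ell_3/(M^3q)\le z^3/(27q)$. So (ii) fails for a given $\ell$ with probability at most
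\[
\binom{3Mq}{\ell}\binom{DM}{2\ell}\Bigl(\frac{z^3}{27q}\Bigr)^{2\ell}
\le\Bigl(\frac{e^3D^2z^3}{972\,q}\Bigr)^{\ell}\le4^{-\ell}.
\]
The total probability of failure is at most $\frac23$.
\end{proof}

\begin{lemma}\label{lem:local}
For a system as in Lemma~\ref{lem:system}, there are probability distributions $\mu_Y$ on $\F_q^Y$, one for every set $Y$ of at most $R/6$ variables, such that $\mu_{Y'}$ is the marginal of $\mu_Y$ whenever $Y'\subseteq Y$, and every equation with all variables in $Y$ holds with $\mu_Y$-probability one.
\end{lemma}
\begin{proof}
Consider a linear combination of the equations with exactly $j$ non-zero coefficients, where $1\le j\le R$. These equations have $3j$ occurrences of more than $5j/3$ variables. So more than $j/3$ variables occur exactly once, and they do not cancel.

Let $E_Y$ be the set of combinations of at most $R$ equations whose left-hand side involves only variables of $Y$. By the previous paragraph, each of them uses at most $3|Y|\le R/2$ equations. Hence $E_Y$ is a vector space. Only its zero element has a vanishing left-hand side, so the equations in $E_Y$ have a common solution. Let $\mu_Y$ be uniform on the affine space of their solutions in $\F_q^Y$.

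A linear form is constant on this space exactly if it is the left-hand side of an element of $E_Y$. For a form in the variables of $Y'$, this element lies in $E_{Y'}$. Thus the solution space for $Y$ projects onto the one for $Y'$, and the uniform distribution projects to the uniform distribution. Finally, every equation with all variables in $Y$ belongs to $E_Y$.
\end{proof}

These distributions assign values only to small coalitions. To obtain a game, we multiply them by a factor that vanishes on large coalitions and preserves the signs of the first $k$ differences.

\begin{theorem}[Local Conditions II]\label{thm:lower}
For all $2\le k\le n$ there is a $k$-locally RPS game $v$ with $n$ players and
\[
\rho(v)\ge\tfrac1{100}\,(n/k)^{1/25}.
\]
Its minors with at most $k$ players can be represented by penalties alone.
\end{theorem}
\begin{proof}
Let $D\coloneqq\lfloor(n/(2^{26}k))^{1/25}\rfloor$. If $D=0$, the bound is below one and the zero game will do. Otherwise choose a prime $q$ with $D^5\le q\le2D^5$, put $L\coloneqq kDq^2$ and $R\coloneqq18L$, and take the system from Lemma~\ref{lem:system}.

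\emph{The game.} A player is an equation together with one of its $q^2$ solutions. The number of players is
\[
n_0=DMq^2=18\cdot60^3\,kD^5q^4\le2^{26}kD^{25}\le n.
\]
We first let $N$ consist of these $n_0$ players. The \emph{event} of a player is that the three variables take the values of its solution. For $|S|\le L$, let $\psi(S)$ be the probability that no event of a player in $S$ occurs. These events involve at most $3L=R/6$ variables, so $\psi(S)$ is well defined by Lemma~\ref{lem:local}. With the convention $\binom aj=0$ for all integers $a<j$, put
\[
g(t)\coloneqq\frac{\binom{L-t}{k}}{\binom Lk},\qquad
\theta(S)\coloneqq\begin{cases}g(|S|)\,\psi(S)&\text{if }|S|\le L,\\0&\text{otherwise,}\end{cases}
\qquad v\coloneqq\theta-1 .
\]

\emph{The minors.} We claim that $(-1)^{|T|}\partial_T\theta(Z)\ge0$ for disjoint $T,Z$ with $|T|\le k$. If $|Z|>L-k$, then $\theta$ vanishes on all supersets of $Z$. Otherwise $|Z\cup T|\le L$, and a single distribution $\mu_Y$ covers all events involved. For $W\subseteq T$, the number $(-1)^{|W|}\partial_W\psi(Z)$ is the probability that all events of $W$ and no event of $Z$ occur. The product rule for differences and Pascal's rule now give
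\[
(-1)^{|T|}\partial_T\theta(Z)=\sum_{W\subseteq T}(-1)^{|W|}\partial_W\psi(Z)\,
\frac{\binom{L-|Z|-|T|}{k-|T\setminus W|}}{\binom Lk}\ge0 .
\]
Consider a minor $v_{K,Z}$ with $|K|\le k$, and set $b_B\coloneqq(-1)^{|B|}\partial_B\theta((Z\cup K)\setminus B)\ge0$ for $B\subseteq K$. M\"obius inversion gives $\theta(Z\cup S)=\sum_{B\subseteq K\setminus S}b_B$ for $S\subseteq K$. Hence $v_{K,Z}(S)=-\sum_{B\cap S\neq\emptyset}b_B$. So $v$ is $k$-locally RPS, and in particular convex.

\emph{The widths of $v$.} For an equation $c$, let $S_c$ be the set of its players. For a label $\lambda$, let $Q_\lambda$ be the set of players whose solution contains $\lambda$. The local distributions satisfy the equations, so $\theta$ vanishes on every coalition that contains some $S_c$. Therefore $w_v(S)=1-\theta(S)-\theta(N\setminus S)$ and
\begin{equation}\label{eq:high}
\sum_cw_v(S_c)=DM.
\end{equation}
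For $t\le L$, the number $1-g(t)$ is the probability that a random $k$-subset of an $L$-set meets $t$ given elements. Thus $1-g(t)\le kt/L$. For a label $\lambda=(x,\xi)$, every event of a player in $Q_\lambda$ implies $x=\xi$. It follows that
\[
w_v(Q_\lambda)\le1-\theta(Q_\lambda)\le\frac{k|Q_\lambda|}{L}+\mu_{\{x\}}(\xi),
\]
which is trivially true also for $|Q_\lambda|>L$. Each player has three labels and there are $3M$ variables, so
\begin{equation}\label{eq:low}
\sum_\lambda w_v(Q_\lambda)\le\frac{3kn_0}{L}+3M=6M.
\end{equation}

\emph{The widths of an RPS game.} Let $T$ be a set of at least two players, and let $\Lambda$ be the set of their labels. By Lemma~\ref{lem:system}(ii), at most $2|\Lambda|$ of the coalitions $S_c$ cut $T$. Two distinct players share at most two labels, by Lemma~\ref{lem:system}(i) with $j=2$. Hence $|\Lambda|\ge4$, and at most two of the $|\Lambda|$ coalitions $Q_\lambda$ that meet $T$ contain $T$. So at least $|\Lambda|/2$ of them cut $T$. By \eqref{eq:cut}, every RPS game $u$ satisfies
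\[
\sum_cw_u(S_c)\le4\sum_\lambda w_u(Q_\lambda).
\]
If $w_v\le w_u\le\alpha w_v$, then \eqref{eq:high} and \eqref{eq:low} give $DM\le24\alpha M$. Therefore
\[
\alpha\ge\frac D{24}\ge\frac{(n/k)^{1/25}}{48\cdot2^{26/25}}\ge\frac{(n/k)^{1/25}}{100}.
\]

Finally, we add $n-n_0$ null players. This preserves the claim about the minors and the widths computed above. A null player $i$ has $w_v(\{i\})=0$ and thus $w_u(\{i\})=0$. By \eqref{eq:cut}, it lies in no set of $u$ with at least two players and a positive amount, so the argument is unchanged.
\end{proof}

For odd $k$ we can apply Theorem~\ref{thm:upper} with $k-1$. Together with Lemma~\ref{lem:necessary}(i), the two bounds determine when local information suffices.

\begin{corollary}
For $4\le k\le n$, the supremum of $\rho(v)$ over all $k$-locally RPS games with $n$ players is $\Omega((n/k)^{1/25})$ and $O(n/k)$. For $k=k(n)$, it remains bounded as $n\to\infty$ if and only if $k=\Omega(n)$. The same statements hold for $k$-even-convex games.\qed
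\end{corollary}

\section{Conclusion and Outlook}

The signs of the even differences do not characterize RPS games exactly, but they do so up to a factor of $13$ in the size of the core, with the Shapley value preserved. For hypergraph cut functions the corresponding factor is $2$. Inspecting the minors on a fixed fraction of the players still guarantees a constant RPS factor, while inspecting those on $o(n)$ players does not.

We do not claim that the constants $13$ and $2$ are optimal, and our bounds leave the exponent of $n/k$ open between $1/25$ and $1$. Moreover, Corollary~\ref{cor:sparse} is an existence statement. It would be useful to construct a small profit sharing graph for an even-convex game in polynomial time from its coalition values.

\end{document}
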